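# The exact high-probability trade-off between regret and decision time in A/B tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A δ-PAC bandit algorithm can promise that, with probability $1-\delta$, it decides within a given time and a given regret. We determine which promises can be kept, with sharp leading constants. For two arms we find the whole Pareto frontier, and one family of algorithms attains it for all gaps at once. Compared with the theorem of Degenne, Nedelec, Calauzènes and Perchet, the decision time is at least halved and the regret is smaller.

For $K$ arms with a given minimal gap, we find the exact frontier whenever the regret budget leaves at least half of the samples to the best arm, and locate it within a factor $4/3$ otherwise. Our gap-free algorithm also attains the optimal trade-off in expectation on every Gaussian instance.

## Introduction

An A/B test takes time, and it exposes users to inferior treatments. Degenne, Nedelec, Calauzènes and Perchet [1] bounded both costs with high probability for UCB$_\alpha$, a UCB algorithm whose exploration term is multiplied by $\alpha$. They gave no lower bound.

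Later work found the optimal *expected* costs. These do not determine a budget that must hold in all but a fraction $\delta$ of the tests, because such a budget is governed by large deviations. We therefore return to the criterion of [1] and prove matching upper and lower bounds for it.

### Regret and decision time with high probability

*Framework.* There are $K\ge2$ independent arms, and $m=K-1$. Arm $k$ gives i.i.d. $\sigma^2$-subGaussian rewards of mean $\mu_k$, with $\sigma$ known. An instance is *Gaussian* if the rewards are $\mathcal N(\mu_k,\sigma^2)$. The best arm is unique and is labelled $1$ in the analysis. Let $\Delta_k=\mu_1-\mu_k$ and $\Delta_{\min}=\min_{k\ge2}\Delta_k$.

After $t$ pulls, arm $k$ has count $N_k(t)$ and empirical mean $\hat\mu_k$. An algorithm returns an arm at a stopping time $\tau$, with regret $\mathrm{Reg}=\sum_k\Delta_kN_k(\tau)$. It is *δ-PAC* if on every instance it returns a suboptimal arm with probability at most $\delta$.

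We take $\delta<1/2$ and write $L=\log(1/\delta)$. With $\Phi$ the standard normal distribution function, let $z_\delta=\Phi^{-1}(1-\delta)$, so that $z_\delta^2\sim2L$. The symbol $o(1)$ refers to $\delta\to0$ with the instance fixed.

*Objective.* An algorithm *guarantees* $(T,R)$ on an instance if
$$\mathbb P(\tau\le T,\ \mathrm{Reg}\le R,\ \text{arm 1 is returned})\ge1-\delta .$$
We seek the smallest finite pairs that δ-PAC algorithms can guarantee.

### Literature review

*Trade-offs in expectation.* The two-treatment question goes back at least to Robbins and Siegmund [2]. Qin and Russo [3] obtain the frontier between expected length and expected regret in a large-population model. Yang, Tan and Jin [4] find the minimal expected regret of δ-PAC algorithms, which is $L\sum_{k\ge2}2\sigma^2/\Delta_k$ to first order for Gaussian arms. Related objectives are studied in [5, 6], and fixed budgets in [7].

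*Best arm identification.* The optimal expected decision time is known [8, 9]. The criterion $\mathbb P(\tau>T)\le\delta$ is also standard [10, 11, 12], but the results there hold up to constant or logarithmic factors. We know of no earlier sharp joint bound on time and regret under this criterion.

*Ideas used here.* Our stopping rule is the Gaussian likelihood ratio rule [2, 9]. The leader–challenger structure and the fixed leader share are due to Russo [13], and the challenger is that of [14]. Combinations with UCB appear in [4, 15], and sampling the leader before testing the other arms appears in [16]. Adding up independent deviations of the arms follows [11, 17].

Lower bounds through an intermediate distribution go back to Hoeffding [18]. Lemma 9 is the bandit form of fully adaptive composition for Gaussian differential privacy [19].

## 1 The Frontier for Two Populations

Let $K=2$ and $\Delta=\Delta_2$. The result we improve is the following.

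**Proposition 1** ([1, Theorem 3]). *Let $c_\alpha=\min\{(\alpha+1)^2/4,\ 4\alpha^2/(\alpha-1)^2\}$. With probability at least $1-23\delta L$, UCB$_\alpha$ satisfies*
$$\tau\le\frac{\alpha^2+1}{(\alpha-1)^2}\Big(\frac{16\sigma^2c_\alpha}{\Delta^2}+1\Big)L(1+o(1)),\qquad \mathrm{Reg}\le\Big(\frac{8\sigma^2c_\alpha}{\Delta}+\Delta\Big)L(1+o(1)).$$

We define our algorithm for general $K$. Let $v=\log(K/\delta)$, fix $\lambda\in\{0,8\}$, and set
$$\Lambda_d(t)=\Big(1+\frac1v\Big)^2\Big[v+d\log\big(32v^3\log^2(et)\big)\Big],\qquad \ell_t=\Lambda_2(t)+\lambda\log t,\qquad \varepsilon_k=\sigma\sqrt{\frac{2\ell_t}{N_k(t)}} .$$
The value $\lambda=8$ is needed only for bounds in expectation.

> **Algorithm 1.** Pull each arm once. At each time $t\ge K$, let the *leader* $i$ maximize $\hat\mu_k$. Let the *challenger* $j$ minimize
> $$Z_k=\frac{\hat\mu_i-\hat\mu_k}{\sqrt{\varepsilon_i^2+\varepsilon_k^2}}\quad\text{over }k\ne i.$$
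> 1. If $Z_j>1$, stop and return $i$.
> 2. Otherwise, if $i$ does not maximize $\hat\mu_k+\varepsilon_k$, pull an arm that does.
> 3. Otherwise, pull $i$ if $\varepsilon_j-\varepsilon_i\le(\hat\mu_i-\hat\mu_j)/\alpha$, and pull $j$ if not.

We call this *paired UCB*, or PUCB$_\alpha$. For $K=2$ it pulls a maximizer of $\hat\mu_k+\alpha\varepsilon_k$, as UCB$_\alpha$ does. For $\alpha\in(1,\infty]$, define $p\in(0,1/2]$ by
$$\sqrt{1-p}-\sqrt p=1/\alpha .$$
This is a bijection between the two intervals.

**Theorem 2.** *For $K=2$, PUCB$_\alpha$ is δ-PAC, and on every instance it guarantees*
$$T=\frac{8\sigma^2}{p(1-p)\Delta^2}L(1+o(1)),\qquad R=\frac{8\sigma^2}{(1-p)\Delta}L(1+o(1)).$$

**Theorem 3.** *For any $\delta<1/2$, suppose a δ-PAC algorithm guarantees $(T,R)$ on a two-armed Gaussian instance with gap $\Delta$. Then for some $p\in(0,1/2]$,*
$$T\ge\frac{4\sigma^2z_\delta^2}{p(1-p)\Delta^2},\qquad R\ge\frac{4\sigma^2z_\delta^2}{(1-p)\Delta}.$$

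Since $z_\delta^2\sim2L$, the two theorems match. As $\alpha$ varies, PUCB$_\alpha$ traces the entire frontier, even against algorithms tuned to the instance.

To compare with Proposition 1, note that
$$\frac1{1-p}=\frac{4\alpha^2}{(1+\sqrt{2\alpha^2-1})^2}<\frac{4\alpha^2}{(1+\alpha)^2}\le c_\alpha,\qquad \frac{8}{p(1-p)}=\frac{32\alpha^4}{(\alpha^2-1)^2}.$$
At the same $\alpha$, the regret constant is thus smaller, and the time constant is divided by at least $2(1+\alpha^{-2})$.

### 1.1 Where does the constant 8 come from? A proof sketch

Let $s^2=\varepsilon_1^2+\varepsilon_2^2$. With probability $1-\delta$, the empirical gap stays within $s$ of $\Delta$. Until the decision it is also at most $s$, so $s\ge\Delta/2$.

When arm 1 leads and is pulled, $\varepsilon_2-\varepsilon_1\le s/\alpha$, which means $\varepsilon_1^2\ge ps^2\ge p\Delta^2/4$. A similar argument gives $\varepsilon_2^2\ge(1-p)\Delta^2/4$ when arm 2 is pulled.

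For the converse, consider an instance with gap $\Delta/2$. If the algorithm often exceeds its budget there, the budget must suffice to distinguish gap $\Delta/2$ from gap $\Delta$ at level $\delta$. If it often returns arm 1 within budget, the budget must suffice to distinguish gap $\Delta/2$ from gap $0$. In both cases it must resolve a difference of $\Delta/2$.

## 2 Extensions to Many Populations

### 2.1 Bounds on every instance

For $a\in\{1,2\}$, let
$$S_a=\sum_{k\ge2}\Delta_k^{-a},\qquad F_a=\frac{2\sigma^2}{1-p}\Big(\sqrt{S_a}+\sqrt{pS_a+(1-p)\Delta_{\min}^{-a}}\Big)^2 .$$
Also let
$$H=\frac{8\sigma^2}{p\Delta_{\min}^2}+\frac{8\sigma^2S_2}{1-p},\qquad \bar T=\max\{t\in\mathbb N:t\le K+H\ell_t\},\qquad \bar\ell=\ell_{\bar T}.$$

**Theorem 4.** *PUCB$_\alpha$ is δ-PAC and has the following properties on every instance.*

*(a) For every $\delta$, with probability at least $1-\delta$ it returns arm 1 with*
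$$N_1(\tau)\le1+\frac{8\sigma^2\bar\ell}{p\Delta_{\min}^2},\qquad N_k(\tau)\le1+\frac{8\sigma^2\bar\ell}{(1-p)\Delta_k^2}\quad(k\ge2).$$
*For $\lambda=0$, $\bar\ell=v+O(\log v+\log\log(3+H))$, with an absolute constant.*

*(b) It guarantees $T=\big(8\sigma^2/(p\Delta_{\min}^2)+F_2\big)L(1+o(1))$ and $R=F_1L(1+o(1))$.*

*(c) For $\lambda=8$,*
$$\mathbb EN_1(\tau)\le\frac{2\sigma^2L(1+o(1))}{p\Delta_{\min}^2},\qquad \mathbb EN_k(\tau)\le\frac{2\sigma^2L(1+o(1))}{\Delta_k^2-p\Delta_{\min}^2}\quad(k\ge2).$$

Theorem 2 is the case $K=2$ of (b). For $K>2$, part (b) is stronger than (a) because the arms cannot all have their worst deviations together.

Part (c) shows that nothing is lost in expectation. By [8, Lemma 1], a δ-PAC algorithm that always stops almost surely satisfies, on Gaussian instances,
$$\frac1{\mathbb EN_1(\tau)}+\frac1{\mathbb EN_k(\tau)}\le\frac{\Delta_k^2}{2\sigma^2L}(1+o(1)).$$
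Any finite limit of its counts divided by $L$ is therefore at least the vector in (c) for some $p\in(0,1)$. Values $p>1/2$ give larger time and regret than $p=1/2$. So the family PUCB$_\alpha$ covers the whole frontier in expectation, the fixed-confidence analogue of the frontier in [3].

### 2.2 The frontier for a given minimal gap

Fix $\Delta>0$. Call a pair $f,g>0$ *achievable* if some family of δ-PAC algorithms guarantees
$$T=(f+o(1))\frac{\sigma^2L}{\Delta^2},\qquad R=(g+o(1))\frac{\sigma^2L}{\Delta}$$
on every instance with $\Delta_{\min}\ge\Delta$. The algorithms must remain δ-PAC on all instances.

The *quota version* of Algorithm 1, with quota $n_t$, replaces step 3 by the following: pull $i$ if $N_i(t)<n_t$, and pull $j$ if not.

**Theorem 5.** *(a) A pair with $g\le f/2$ is achievable if and only if*
$$\sqrt{\frac1{f-g}+\frac{K-1}g}+\sqrt{\frac1{f-g}+\frac1g}\le\frac1{\sqrt2}. \tag{1}$$
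*Every such pair is achieved with a constant quota.*

*(b) If a pair with $g>f/2$ is achievable, then a constant quota achieves $(4f/3,\,g)$.*

*(c) Let $(f,g)$ satisfy (1) with equality, where $g=(1-\beta)f$ and $\beta\in[1/2,1)$. Put $q=(1-\beta)/\beta$. The quota $n_t=\beta t+1$, which does not use $\Delta$, achieves $(1+3\sqrt{q/K})^2\,(f,g)$.*

The first root in (1) pays for rejecting each inferior arm separately. The second pays for bad luck, against which the inferior arms act as one pooled sample.

### 2.3 Minimal regret on every instance

Define
$$G=\max_{y_2^2+\dots+y_K^2\le1}\ \sum_{k\ge2}\frac{2\sigma^2(1+y_k)^2}{\Delta_k}.$$
Call a δ-PAC family *mean-optimal* if on every Gaussian instance it stops almost surely and satisfies $\mathbb E\,\mathrm{Reg}\le2\sigma^2S_1L(1+o(1))$. This is the optimality notion of [4].

**Theorem 6.** *(a) Let $\lambda=8$, and let $\alpha$ depend on $\delta$ so that $p\to0$ and $p\ge1/L$. Then PUCB$_\alpha$ is mean-optimal and guarantees $T=O(L/p)$, $R=GL(1+o(1))$.*

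*(b) If a mean-optimal family guarantees $(T_\delta,R_\delta)$ on a Gaussian instance, then $\liminf R_\delta/L\ge G$.*

*(c) For an arbitrary δ-PAC family, the same holds with $3G/4$ in place of $G$.*

Thus $G$ is the exact high-probability regret constant among mean-optimal algorithms, for every $K$ and every configuration of gaps.

## 3 Comparison of the Constants

The table gives the pairs $(f,g)$ when all gaps equal $\Delta$. The entries are values of the proved bounds, not simulations. For [1] we use its theorem and its $K$-armed corollary, dropping the terms that do not involve $\sigma$.

| $K$ | $\alpha$ | UCB$_\alpha$ [1] | PUCB$_\alpha$ |
|---|---|---|---|
| 2 | 1.5 | (325, 12.5) | (103.7, 8.7) |
| 2 | 2 | (180, 18) | (56.9, 9.6) |
| 2 | 4 | (188.9, 50) | (36.4, 11.9) |
| 2 | ∞ | (64, 32) | (32, 16) |
| 10 | 2 | (324, 162) | (96.8, 49.5) |

## 4 Conclusion

For two arms, the high-probability frontier is the frontier in expectation multiplied by four, and a single algorithm attains both. For more arms, the worst-case frontier is given by (1) in the range $g\le f/2$.

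Two questions remain open for $K>2$: the exact frontier for $g>f/2$, and whether (1) can be attained exactly without knowing $\Delta$. We have not treated the non-i.i.d. model of [1].

## References

1. R. Degenne, T. Nedelec, C. Calauzènes, V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. AISTATS, 2019.
2. H. Robbins, D. Siegmund. Sequential tests involving two populations. JASA, 1974.
3. C. Qin, D. Russo. Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592.
4. J. Yang, V. Tan, T. Jin. Best arm identification with minimal regret. JMLR, 2026.
5. Q. Zhang, L. Ying. Fast and regret optimal best arm identification. NeurIPS, 2023.
6. K. Kanarios, Q. Zhang, L. Ying. Cost aware best arm identification. 2024.
7. Z. Zhong, W. C. Cheung, V. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. TMLR, 2023.
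8. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
9. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
10. Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
11. K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil' UCB: an optimal exploration algorithm for multi-armed bandits. COLT, 2014.
12. K. Balagopalan et al. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
13. D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016.
14. X. Shang, R. de Heide, E. Kaufmann, P. Ménard, M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. AISTATS, 2020.
15. M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based Top Two algorithm. NeurIPS, 2023.
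16. T. Jin, P. Xu, X. Xiao, Q. Gu. Double explore-then-commit: asymptotic optimality and beyond. COLT, 2021.
17. E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. JMLR, 2021.
18. W. Hoeffding. Lower bounds for the expected sample size and the average risk of a sequential procedure. Ann. Math. Statist., 1960.
19. A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

## A Concentration and Change of Measure

Let $M_k(n)$ be the sum of the first $n$ centered rewards of arm $k$, and set
$$Y_k(t)=\max_{1\le n\le t}\frac{|M_k(n)|}{\sigma\sqrt{2n}} .$$

**Lemma 7.** *Define $\Lambda_d$ with any $v\ge1$. For a set $A$ of $d$ arms and $w\ge0$,*
$$\mathbb P\Big(\exists t:\ \sum_{k\in A}Y_k(t)^2>\Lambda_d(t)+4w\Big)\le e^{-v-w}.$$

*Proof.* Let $\theta=1+1/v$ and $J(n)=\lfloor\log n/\log\theta\rfloor$. Apply the maximal inequality $\mathbb P(\max_{n\le b}|M_k(n)|\ge x)\le2e^{-x^2/(2\sigma^2b)}$ with $b=\theta^{j+1}$. It gives
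$$\mathbb P\big(\exists n:\ J(n)=j,\ M_k(n)^2\ge2\sigma^2\theta nu\big)\le2e^{-u}.$$
The variables
$$W_k=\sup_n\Big[\frac{M_k(n)^2}{2\sigma^2\theta n}-2\log(2J(n)+2)\Big]_+$$
are independent, and $\mathbb P(W_k>u)\le\sum_{j\ge0}2e^{-u}(2j+2)^{-2}\le e^{-u}$. Hence $\mathbb Ee^{W_k/\theta}\le v+1\le2v$.

By Markov's inequality, $\sum_{k\in A}W_k\le\theta(v+w+d\log(2v))$ with probability at least $1-e^{-v-w}$. Since $\log\theta\ge1/(2v)$, we have $2J(n)+2\le4v\log(et)$ for $n\le t$. Thus $Y_k(t)^2\le\theta[W_k+\log(16v^2\log^2(et))]$. Sum over $A$ and use $\theta^2\le4$. ∎

Now take $v=\log(K/\delta)$. A union bound over the $m$ pairs $\{1,k\}$ and the set of all arms gives the following.

**Corollary 8.** *With probability at least $1-\delta$, for all $t$ and all $k\ge2$,*
$$Y_1(t)^2+Y_k(t)^2\le\ell_t,\qquad \|Y(t)\|^2\le\Lambda_K(t).$$

We denote this event by $\mathcal E$.

**Lemma 9.** *Let $\mu,\nu$ be mean vectors of Gaussian arms, and let $A\subset\{\tau<\infty\}$ be determined by the run of an algorithm. Suppose every run in $A$ satisfies $\sum_kN_k(\tau)(\mu_k-\nu_k)^2\le\sigma^2h^2$. Then*
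$$\Phi^{-1}(\mathbb P_\nu(A))\le\Phi^{-1}(\mathbb P_\mu(A))+h .$$

*Proof.* By monotone convergence we may assume $A\subset\{\tau\le t\}$. Interrupt the run at time $t$, or just before a pull that would take the sum above $\sigma^2h^2$. This does not affect $A$.

If pull $s\le t$ takes place and is of arm $k$, let $a_s=(\mu_k-\nu_k)/\sigma$, and let $g_s$ be the reward standardized under $\nu$. Otherwise let $a_s=0$, and let $g_s$ be an independent standard normal. Put $a_{t+1}=(h^2-\sum_{s\le t}a_s^2)^{1/2}$. Append an observation $g_{t+1}$ with conditional law $\mathcal N(0,1)$ under $\nu$ and $\mathcal N(a_{t+1},1)$ under $\mu$.

The likelihood ratio of $\mu$ to $\nu$ is $e^{Q-h^2/2}$, where $Q=\sum_sa_sg_s$. The $a_s$ are predictable and $\sum_sa_s^2=h^2$. Hence $\mathbb E_\nu e^{xQ}=e^{x^2h^2/2}$ for all $x$, so $Q\sim\mathcal N(0,h^2)$ under $\nu$.

By the Neyman–Pearson lemma, among events of a given $\nu$-probability, a lower tail of $Q$ has the least $\mu$-probability. That probability is $\Phi(\Phi^{-1}(\mathbb P_\nu(A))-h)$. ∎

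## B PUCB$_\alpha$ and Its Quota Version: Proofs

At time $t$, put $y_k=Y_k(t)/\sqrt{\ell_t}$ and $\eta=\max_{k\ge2}\sqrt{y_1^2+y_k^2}$. Then $|\hat\mu_k-\mu_k|\le y_k\varepsilon_k$, and Cauchy–Schwarz gives
$$|\hat\mu_1-\hat\mu_k-\Delta_k|\le\eta\sqrt{\varepsilon_1^2+\varepsilon_k^2}. \tag{2}$$
On $\mathcal E$ we always have $\eta\le1$. The first lemma holds for either form of step 3.

**Lemma 10.** *Suppose $\eta\le1$ at time $t$, and let $k\ge2$.*

*(a) If the algorithm stops, it returns arm 1.*

*(b) If $k$ maximizes $\hat\mu+\varepsilon$, then $\Delta_k\le(1+y_k)\varepsilon_k$.*

*(c) If $k$ is the challenger in step 3, then $\Delta_k\le D+y_1\varepsilon_i+y_k\varepsilon_k$, where $D=\hat\mu_i-\hat\mu_k\le\sqrt{\varepsilon_i^2+\varepsilon_k^2}$.*

*(d) If $i\ne1$ and $\varepsilon_1\ge\varepsilon_i$, then $\Delta_{\min}\le\sqrt2\,\eta\,\varepsilon_1$.*

*Proof.* If $i\ne1$, inequality (2) gives $Z_1<1$ and $\Delta_i\le\eta\sqrt{\varepsilon_1^2+\varepsilon_i^2}$. This proves (a) and (d).

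For (b), we have $\mu_k+(1+y_k)\varepsilon_k\ge\hat\mu_k+\varepsilon_k\ge\hat\mu_1+\varepsilon_1\ge\mu_1$.

For (c), the leader maximizes both $\hat\mu$ and $\hat\mu+\varepsilon$. It therefore maximizes their convex combination $\hat\mu+y_1\varepsilon$. So $\hat\mu_i+y_1\varepsilon_i\ge\hat\mu_1+y_1\varepsilon_1\ge\mu_1$, even if the leader is suboptimal. Combine this with $\mu_k\ge\hat\mu_k-y_k\varepsilon_k$. The bound on $D$ holds because the algorithm did not stop. ∎

Part (a) shows that all versions are δ-PAC. After initialization, every pull of a suboptimal arm falls under (b) or (c).

**Lemma 11.** *Suppose $\eta\le1$ at time $t$. If PUCB$_\alpha$ pulls arm 1, then $\varepsilon_1\ge\sqrt p\,\Delta_{\min}/(1+\eta)$. If it pulls $k\ge2$, then*
$$\Delta_k\le\varepsilon_k\Big(\frac{1+\sqrt p\,y_1}{\sqrt{1-p}}+y_k\Big).$$

*Proof.* Suppose arm 1 is pulled. If $i\ne1$, both step 2 and step 3 require $\varepsilon_1>\varepsilon_i$. Lemma 10(d) then suffices, since $p\le1/2$.

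If $i=1$, let $s^2=\varepsilon_1^2+\varepsilon_j^2$. Step 3 and $Z_j\le1$ give $\varepsilon_j-\varepsilon_1\le s/\alpha$. The map $x\mapsto\sqrt{1-x}-\sqrt x$ is decreasing, so $\varepsilon_1^2\ge ps^2$. Inequality (2) gives $\Delta_j\le(1+\eta)s$, and the first claim follows.

Suppose $k\ge2$ is pulled. The case of Lemma 10(b) is immediate, so let $k$ be pulled as challenger. Put $r=\varepsilon_i/\varepsilon_k<1$ and $r_0=\sqrt{p/(1-p)}$. By Lemma 10(c), it suffices to show
$$D/\varepsilon_k+y_1r\le(1-p)^{-1/2}+y_1r_0 .$$
If $r\le r_0$, this follows from $D/\varepsilon_k\le\sqrt{1+r^2}$. If $r>r_0$, then $\alpha<\infty$, and step 3 gives $D/\varepsilon_k<\alpha(1-r)$. The function $\alpha(1-r)+y_1r$ decreases in $r$, and $\alpha(1-r_0)=(1-p)^{-1/2}$. ∎

### Proof of Theorem 4(a, b)

Work on $\mathcal E$ and take a finite $t$ with $K\le t\le\tau$. Apply Lemma 11 at the last pull of each arm. Since $\ell_t$ and $Y_k(t)$ are nondecreasing,
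$$N_1(t)\le1+\frac{8\sigma^2\ell_t}{p\Delta_{\min}^2},\qquad N_k(t)\le1+\frac{2\sigma^2\big(\sqrt{\ell_t}+\sqrt p\,Y_1(t)+\sqrt{1-p}\,Y_k(t)\big)^2}{(1-p)\Delta_k^2}. \tag{3}$$
By Cauchy–Schwarz, the square is at most $4\ell_t$. Summing over the arms gives $t\le K+H\ell_t$. Hence $\tau\le\bar T$, and the count bounds in (a) follow.

For $\lambda=0$, we have $\bar\ell\le v+O(\log v)+16\log\log(e\bar T)$, while $\bar T\le K(1+H)\bar\ell$ and $\log K\le v$. This gives the estimate of $\bar\ell$. For either $\lambda$, we have $\bar\ell=L(1+o(1))$ whenever $H=O(L)$.

For (b), put $w_k=\Delta_k^{-a}$ and $Y=Y(\bar T)$. The Minkowski and Cauchy–Schwarz inequalities give
$$\begin{aligned}\Big[\sum_{k\ge2}w_k\big(\sqrt{\bar\ell}+\sqrt p\,Y_1+\sqrt{1-p}\,Y_k\big)^2\Big]^{1/2}&\le\sqrt{S_a\bar\ell}+\sqrt{pS_a}\,Y_1+\Big[(1-p)\Delta_{\min}^{-a}\sum_{k\ge2}Y_k^2\Big]^{1/2}\\&\le\sqrt{S_a\bar\ell}+\sqrt{pS_a+(1-p)\Delta_{\min}^{-a}}\ \|Y\| .\end{aligned}$$
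Moreover $\|Y\|^2\le\Lambda_K(\bar T)=L(1+o(1))$. Insert this in (3), with $a=1$ for the regret and $a=2$ for the time. ∎

### Proof of Theorems 4(c) and 6(a)

We allow $p$ to depend on $\delta$, with $p\ge1/L$. Then $H=O(L)$ and $\bar T=O(L/p)$.

*Typical runs.* Apply Lemma 7 with $v=\sqrt L$. It gives an event $\mathcal E'\subset\mathcal E$ of probability $1-o(1)$ on which $\|Y(\bar T)\|^2=O(\sqrt L)$. On $\mathcal E'$, uniformly up to time $\tau$, we have $\eta=o(1)$ and $\ell_t=L(1+o(1))$.

Lemma 11 then gives $N_1(\tau)\le2\sigma^2L(1+o(1))/(p\Delta_{\min}^2)$. Label the arms so that $\Delta_2=\Delta_{\min}$. By (3), at all times,
$$\varepsilon_2^2\ge(1-p)\Delta_2^2-o(1). \tag{4}$$

We claim that whenever $k\ge2$ is pulled,
$$\varepsilon_k^2\ge\Delta_k^2-p\Delta_2^2-o(1). \tag{5}$$
This is clear under Lemma 10(b), and also if $\varepsilon_k>\Delta_k$. Otherwise $k$ is pulled as challenger and $\varepsilon_i<\varepsilon_k\le\Delta_k$. The proof of Lemma 10(c) gives $\mu_1\le\mu_i+2\eta\varepsilon_i$, so $i=1$ for small $\delta$.

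Write $s_l^2=\varepsilon_1^2+\varepsilon_l^2$. By (2), $|Z_l-\Delta_l/s_l|\le\eta$ for all $l\ge2$. In particular $1/\sqrt2-\eta\le Z_k\le1$. Since $Z_2\ge Z_k$,
$$\varepsilon_k^2-\varepsilon_2^2=s_k^2-s_2^2\ge\frac{\Delta_k^2}{(Z_k+\eta)^2}-\frac{\Delta_2^2}{(Z_k-\eta)^2}\ge\Delta_k^2-\Delta_2^2-o(1).$$
Together with (4), this proves (5). So on $\mathcal E'$ all counts satisfy the bounds of Theorem 4(c).

*Other runs.* Let $\xi$ be the least $w\ge0$ such that $Y_1(t)^2+Y_k(t)^2\le\Lambda_2(t)+4w$ for all $t$ and all $k\ge2$. Lemma 7 gives $\mathbb P(\xi>w)\le e^{-w}$, so $t_0=e^{\xi/2}$ has mean at most $2$.

Since $\lambda=8$, we have $\eta\le1$ at all times $t\ge t_0$. By Lemma 11, for finite $t\le\tau$ and $k\ge2$,
$$t\le K(t_0+1)+H\ell_t,\qquad N_k(t)\le t_0+1+16\sigma^2\ell_t/\Delta_k^2 .$$
Now $\ell_t=O(L+\log t)$. Hence $\tau=O(t_0+HL)$ and $N_k(\tau)=O(t_0+L)$, with deterministic constants.

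The complement of $\mathcal E'$ therefore contributes $o(L)$ to $\mathbb EN_k(\tau)$ for $k\ge2$. For fixed $p$, the same holds for $k=1$. This proves Theorem 4(c), and also mean-optimality when $p\to0$.

Finally, when $p\to0$, inequality (3) and $\|Y(\bar T)\|^2\le L(1+o(1))$ give $\mathrm{Reg}\le GL(1+o(1))$ on $\mathcal E$. ∎

### Constant quota

Write $\psi_d(n,u)=\sqrt{1/n+d/u}$.

**Proposition 12.** *Let $n,u>0$, $T=n+u+K$ and $\Lambda=\Lambda_K(T+1)+\lambda\log(T+1)$. Suppose that*
$$\Delta>\sigma\sqrt{2\Lambda}\,\big(\psi_m(n,u)+\psi_1(n,u)\big).$$
*Then the constant quota $n$ guarantees $(T,\ \Delta u+\sum_k\Delta_k)$ on every instance with $\Delta_{\min}\ge\Delta$.*

*Proof.* Work on $\mathcal E$, and let $t=\min\{\tau,\lfloor T\rfloor+1\}$ and $Y=Y(t)$. Then $\ell_t\le\Lambda$ and $\|Y\|^2\le\Lambda$. Put $\varepsilon_*=\sigma\sqrt{2\Lambda/n}$, so that $\Delta>2\varepsilon_*$.

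Before time $t$, arm 1 is pulled only when $N_1<n$:

- As leader, this is the rule.
- In step 2, Lemma 10(d) gives $\varepsilon_1\ge\Delta/\sqrt2>\varepsilon_*$, so $N_1<n$.
- As challenger, it would face a suboptimal leader with $N_i\ge n$. Lemma 10(b) would then give $\Delta\le2\varepsilon_*$, which is false.

Thus $N_1(t)\le n+1$.

Let $x_k=N_k(t)-1$ for $k\ge2$, and discard the arms with $x_k=0$. Lemma 10(b, c), applied at the last pull of $k$, gives $\Delta_k\le\phi_k(x_k)$, where
$$\phi_k(x)=\sigma\sqrt2\Big(\sqrt{\Lambda(1/n+1/x)}+\frac{Y_1}{\sqrt n}+\frac{Y_k}{\sqrt x}\Big).$$
Set $\tilde x_k=x_k\Delta_k/\Delta$ and $X=\sum_k\tilde x_k$. Since $\phi_k(cx)\ge\phi_k(x)/\sqrt c$ for $c\ge1$, we get $\Delta\le\phi_k(\tilde x_k)$.

If $X>0$, average these inequalities with weights $\tilde x_k/X$. By the Jensen and Cauchy–Schwarz inequalities,
$$\Delta\le\sigma\sqrt2\Big(\sqrt\Lambda\,\psi_m(n,X)+\frac{Y_1}{\sqrt n}+\frac{(\sum_{k\ge2}Y_k^2)^{1/2}}{\sqrt X}\Big)\le\sigma\sqrt{2\Lambda}\,\big(\psi_m(n,X)+\psi_1(n,X)\big).$$
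Hence $X<u$. It follows that $t\le n+1+m+X\le T$, so $t=\tau$. The regret equals $\Delta X+\sum_k\Delta_k$. ∎

### Proof of Theorem 5(c)

Work on $\mathcal E$ and take a finite $t$ with $K\le t\le\tau$. Put $\Lambda=\Lambda_K(t)+\lambda\log t$, $Y=Y(t)$, $x_k=N_k(t)-1$ and $X=\sum_{k\ge2}x_k$.

Let $C$ be the set of suboptimal arms whose last pull was made as challenger. For $k\in C$, let $t_k$ be the time at which that pull was chosen. The leader then had a count $n_k'\ge\beta t_k+1$.

If $l\in C$ and $t_l\le t_k$, then $x_l+1\le(1-\beta)t_l<n_k'$. So $l$ is not the leader at time $t_k$, and
$$X_k:=\sum_{l\in C,\ t_l\le t_k}x_l\le t_k-n_k'\le q\,n_k' .$$
For $x_k>0$, Lemma 10(b, c) therefore gives
$$\Delta_k\le\sigma\sqrt2\Big(\frac{\sqrt\Lambda+Y_k}{\sqrt{x_k}}+(\sqrt\Lambda+Y_1)\sqrt{q/X_k}\Big),$$
where the last term is present only for $k\in C$.

Multiply by $x_k$ and sum. Using $\sum_{k\in C}x_k/\sqrt{X_k}\le2\sqrt X$ and Cauchy–Schwarz, we obtain
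$$\Delta X\le\sum_{k\ge2}\Delta_kx_k\le\sigma\kappa\sqrt{2\Lambda X},\qquad \kappa=\sqrt m+2\sqrt q+\sqrt{1+4q}.$$
Thus $X\le2\sigma^2\kappa^2\Lambda/\Delta^2$ and $\sum_{k\ge2}\Delta_kx_k\le2\sigma^2\kappa^2\Lambda/\Delta$.

When arm 1 is pulled without being the leader, it has fewer samples than the leader, hence fewer than half of all samples. So $N_1(t)\le\beta t+2$, and $(1-\beta)t\le X+K+1$. This forces $\tau=O(L)$, and then $\Lambda=L(1+o(1))$ at $t=\tau$. The pair $\big(2\kappa^2/(1-\beta),\,2\kappa^2\big)$ is therefore achieved.

Equality in (1) means $g=2\kappa_0^2$, where $\kappa_0=\sqrt{m+q}+\sqrt{1+q}\ge\sqrt K$. Since $\sqrt{1+4q}-\sqrt{1+q}\le\sqrt q$, we have $\kappa\le\kappa_0+3\sqrt q$. ∎

## C Lower Bounds: Proofs

For $T,U>0$ and $d\ge1$, let
$$u_d=\min\Big\{U,\ \frac{T\sqrt d}{1+\sqrt d}\Big\},\qquad \Psi_d(T,U)=\psi_d(T-u_d,u_d).$$

**Proposition 13.** *Suppose a δ-PAC algorithm guarantees $(T,\Delta U)$ on a Gaussian instance $\mu$ whose $m$ gaps all equal $\Delta$. Then*
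$$\Delta\ge\sigma(z_\delta-z_{1/K})\big(\Psi_m(T,U)+\Psi_1(T,U)\big).$$

*Proof.* Abort the algorithm just before it would exceed $T$ pulls in total or $U$ pulls of arms $2,\dots,K$. With $V=\sum_{k\ge2}N_k$, every run now satisfies $N_1+V\le T$ and $V\le U$. Let $E$ be the event that arm 1 is returned. Then $\mathbb P_\mu(E^c)\le\delta$.

For $d\in\{1,m\}$, put
$$a_d=\frac1{(T-u_d)\Psi_d^2},\qquad b_d=\frac d{u_d\Psi_d^2},$$
so that $a_d+b_d=1$. We have $b_d^2/d\ge a_d^2$, with equality unless $u_d=U$. Hence every run satisfies
$$N_1a_d^2+\frac Vd\,b_d^2\le(T-u_d)a_d^2+\frac{u_d}d\,b_d^2=\Psi_d^{-2}. \tag{6}$$

Let $\zeta=z_\delta-z_{1/K}$, and suppose the conclusion fails. We can then write $\Delta=x+x'$ with $0<x<\sigma\zeta\Psi_1$ and $0<x'<\sigma\zeta\Psi_m$.

Obtain $\nu$ from $\mu$ by lowering arm 1 by $a_1x$ and raising every other arm by $b_1x$. All gaps of $\nu$ equal $x'$. By (6), Lemma 9 applies to $E^c$ with $h=x/(\sigma\Psi_1)<\zeta$. Thus
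$$\mathbb P_\nu(E^c)<\Phi(-z_\delta+\zeta)=1/K .$$

For $k\ge2$, obtain $\nu^k$ from $\nu$ by lowering arm 1 by $a_mx'$ and raising arm $k$ by $b_mx'$. Arms 1 and $k$ then tie for best. Raising arm $k$ slightly further makes $E$ an error. Since the runs have bounded length, continuity gives $\mathbb P_{\nu^k}(E)\le\delta$.

Let $E_k=E\cap\{N_k\le V/m\}$. By (6), Lemma 9 applies to $E_k$ and the pair $\nu^k,\nu$ with $h=x'/(\sigma\Psi_m)<\zeta$. Thus $\mathbb P_\nu(E_k)<1/K$.

The $K$ events $E^c,E_2,\dots,E_K$ cover all runs, which is a contradiction. ∎

### Proof of Theorem 3

Take $K=2$ and $U=R/\Delta$, and note that $z_{1/2}=0$. With $p=u_1/T\le1/2$, we have $\Psi_1^2=1/(p(1-p)T)$. Proposition 13 gives the bound on $T$. The bound on $R$ follows from $R\ge\Delta pT$. ∎

### Proof of Theorem 5(a, b)

The functions $\Psi_d$ are continuous and homogeneous of degree $-1/2$. By Proposition 13, every achievable pair therefore satisfies
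$$\Psi_m(f,g)+\Psi_1(f,g)\le1/\sqrt2. \tag{7}$$

Conversely, suppose $\psi_m(n,u)+\psi_1(n,u)\le1/\sqrt2$. Multiply $n$ and $u$ by $(1+L^{-1/2})\sigma^2L/\Delta^2$. Then $\Lambda=L+O(\log L)$, so Proposition 12 applies for small $\delta$. Thus a constant quota achieves $(n+u,u)$.

If $g\le f/2$, then $u_1=u_m=g$, and (7) is exactly (1). Taking $(n,u)=(f-g,g)$ proves (a).

If $g>f/2$, take $u=u_m\in[f/2,f)$ and define $n$ by $1/n+1/u=4/f$. Then $\psi_1(n,u)=\Psi_1(f,g)$. Also $n\ge f-u$, so $\psi_m(n,u)\le\Psi_m(f,g)$. By (7), the pair $(n+u,u)$ is achieved. Finally $u\le g$ and $n+u=4u^2/(4u-f)\le4f/3$, which proves (b). ∎

### Proof of Theorem 6(b, c)

Let $\nu$ be a Gaussian instance with best arm 1 and gaps $\Delta_k'$, and put $n_k=2\sigma^2/\Delta_k'^2$. For any δ-PAC family, $k\ge2$ and $\gamma\in(0,1)$,
$$\mathbb P_\nu\big(\text{arm 1 is returned},\ N_k(\tau)\le(1-\gamma)n_kL\big)\to0. \tag{8}$$
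Indeed, raising arm $k$ by $\Delta_k'\sqrt{1+\gamma}$ makes this event an error. Lemma 9 with $h^2=2(1-\gamma^2)L$ bounds its $\nu$-probability by $\Phi(h-z_\delta)$, which tends to $0$.

**(b)** Let $\mu$ be the given instance, and fix $y\ge0$ with $\|y\|<1$. Let $\nu$ have $\nu_1=\mu_1$ and gaps $\Delta_k'=\Delta_k/(1+y_k)$.

Under $\nu$, arm 1 is returned with probability at least $1-\delta$, so (8) gives $\mathbb E_\nu(n_k-N_k/L)_+\to0$. Mean-optimality gives $\sum_{k\ge2}\Delta_k'\,\mathbb E_\nu(N_k/L-n_k)\le o(1)$. Hence $N_k/L\to n_k$ in $\nu$-probability, and
$$A=\{\tau<\infty,\ |N_k/L-n_k|\le\gamma\text{ for all }k\ge2\}$$
eventually has $\nu$-probability at least $1/2$.

Since $\nu_k-\mu_k=y_k\Delta_k'$, Lemma 9 applies to $A$ with $h^2=2L(\|y\|^2+O(\gamma))$. For small $\gamma$ and $\delta$ we have $h<z_\delta$, so $\mathbb P_\mu(A)\ge\Phi(-h)>\delta$. Thus $A$ meets the event in the guarantee, and
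$$R_\delta/L\ge\sum_{k\ge2}\Delta_k(n_k-\gamma)=\sum_{k\ge2}\frac{2\sigma^2(1+y_k)^2}{\Delta_k}-O(\gamma).$$
Let $\delta\to0$, then $\gamma\to0$, and take the supremum over $y$.

**(c)** Choose $B>2\sigma^2/\Delta_{\min}$ so that the numbers $b_k=\sqrt{2\sigma^2/(B\Delta_k)}$ satisfy
$$\sum_{k\ge2}\frac{b_k^2}{(1-b_k)^2}=1 .$$
This is possible because the sum decreases continuously from $\infty$ to $0$ as $B$ grows. Each $b_k$ is at most $1/2$.

Suppose $R_\delta\le B'L$ along a sequence $\delta\to0$, with $B'<B$. Abort the algorithm just before it would exceed $T_\delta$ pulls or make $\sum_k\Delta_kN_k$ exceed $B'L$. Obtain $\nu$ by raising each arm $k\ge2$ by $b_k\Delta_k$.

Since $b_k^2\Delta_k^2=2\sigma^2\Delta_k/B$, Lemma 9 applies with $h^2=2LB'/B$ to the event that arm 1 is not returned. That event therefore has $\nu$-probability tending to $0$. By (8), for every $\gamma$,
$$B'\ge(1-\gamma)\sum_{k\ge2}\frac{2\sigma^2}{\Delta_k(1-b_k)^2}=(1-\gamma)B ,$$
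which is a contradiction. So $\liminf R_\delta/L\ge B$.

It remains to compare $B$ with $G$. Since $(1-b)^2+b(2-b)=1$, Cauchy–Schwarz gives $(1+y)^2\le(1-b)^{-2}+y^2/(b(2-b))$. Therefore
$$\frac GB=\max_{\|y\|\le1}\sum_{k\ge2}b_k^2(1+y_k)^2\le1+\max_k\frac{b_k}{2-b_k}\le\frac43 .\qquad∎$$
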